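# On the Recovery of Curvature from Polyhedral Approximations of Sets with Bounds in Dual Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unit ball of $L^\infty$ can be curved as a subset of the dual of $H^s(\Omega)$, $\Omega\subset\mathbb R^d$, $0<s\le 1$, whereas its usual finite element discretizations are boxes. We ask whether the discrete sensitivities of the associated variational inequality of the second kind nevertheless converge to the true ones, curvature term included. At a fixed datum this can fail. For non-degenerate random data and $2s\le d$, we prove convergence in probability, on all shape-regular meshes and without hypotheses on the zero set of the solution. The squared energy error then converges to the curvature. The condition $2s\le d$ is sharp.

**MSC:** 49J40, 49K40, 65K15, 65N30

## 1 Introduction

The directional derivative of the metric projection onto a polyhedric set is again a projection [Mignot 1976; Haraux 1977]. It was shown in [Christof, Wachsmuth 2017] that the set
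$$M:=\{q\in L^\infty(X,\mu)\mid -1\le q\le 1\}$$
is in general not polyhedric in the dual of a Dirichlet space. The defect is visible in the solution map $S:f\mapsto y$ of the elliptic inclusion $Ay+\partial\|\cdot\|_{L^1(\Omega)}(y)\ni f$. If $y$ crosses zero transversally along a hypersurface $\Gamma$ and has no other zeros, then $\delta=S'(f)g$ solves
$$\langle A\delta,v\rangle+2\int_\Gamma\frac{\delta\,v}{|\nabla y|}\,\mathrm d\mathcal S^{d-1}=\langle g,v\rangle\qquad\forall v,\tag{1.1}$$
see [Christof, Meyer 2019; Christof 2018]. The surface integral expresses the curvature of $M$.

A finite element method with nodal quadrature replaces $M$ by a box. The derivative of the discrete solution map $S_n$ is then the Galerkin solution of $A\delta=g$, with Dirichlet conditions at those nodes where the discrete solution happens to vanish. This problem contains no surface term, and typically no node lies on $\Gamma$. Does $S_n'(f)$ converge to $S'(f)$ all the same?

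We show that the answer depends on the capacity of points. If the underlying space is $H^s(\Omega)$ or $H_0^s(\Omega)$ with $2s\le d$, then
$$\mathbb E\,\|S_n'(F)-S'(F)\|_{\mathcal L(L^2(\Omega))}\to0\tag{1.2}$$
for every non-degenerate random datum $F$, e.g., for every Gaussian one with full support. The discrete zeros thus reproduce the curvature term, much as small holes produce the "strange term" of [Cioranescu, Murat 1982]. We need no regularity of the data and no discrete maximum principle. The result extends to all nonnegative convex integrands and to smoothing at an arbitrary rate. If $2s>d$, the finite element derivatives fail to converge wherever the curvature is nonzero.

The closest earlier result known to us is [Alphonse, Wachsmuth 2024]. There, derivatives of penalized obstacle problems are shown to converge along subsequences to generalized derivatives in the sense of [Rauls, Wachsmuth 2018]. The obstacle problem is polyhedric, so no curvature has to be recovered. For discontinuous ordinary differential equations, [Stewart, Anitescu 2010] observed that discrete sensitivities can remain wrong as the step size tends to zero, which agrees with our negative result.

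Our proof follows the principle of [Visintin 1984] that weak convergence to an extreme point leaves no room for oscillations. Its core is an extremality theorem for Green operators of the type studied in [Dal Maso, Mosco 1987]. For the Laplacian with smooth potentials, a statement of this kind follows from the symbol calculus in [Cârstea 2026, Section 5]. Here the potentials may be singular or infinite, and a different argument is required.

The paper is organized as follows. Section 2 compares the discrete and the continuous derivative and explains why random data have to be considered. Section 3 contains the main result, Theorem 3.6, and the proof of its sharpness. Section 4 discusses consequences and limitations.

## 2 Motivation

For $f\in V^\star$, we study the problem
$$\text{Find }y\in V:\qquad\langle Ay-f,v-y\rangle+j(v)-j(y)\ge0\qquad\forall v\in V\tag{2.1}$$
in the following setting.

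1. $\Omega\subset\mathbb R^d$ is a bounded polyhedral Lipschitz domain and $0<s\le1$. The space $V$ is $H^s(\Omega)$ or the closure $H_0^s(\Omega)$ of $C_c^\infty(\Omega)$ in it.

2. We put $|Dv|:=|\nabla v|$ if $s=1$, and
$$|Dv|(x)^2:=\int_\Omega\frac{|v(x)-v(x')|^2}{|x-x'|^{d+2s}}\,\mathrm dx'$$
if $s<1$. The constant $c\ge0$ is such that $\|v\|^2:=\int_\Omega(|Dv|^2+cv^2)\,\mathrm dx$ defines an equivalent norm on $V$. We write $a$ for its scalar product, $A:V\to V^\star$ for the Riesz map and $\|\cdot\|_\star$ for the dual norm.

3. $(X,\mu)$ is $\Omega$ with the Lebesgue measure. If $V=H^s(\Omega)$ and $s>1/2$, it may also be $\partial\Omega$ with the surface measure $\mathcal S^{d-1}$. We set $j(v):=\int_X|v|\,\mathrm d\mu$, so that $\partial j(0)=M$.

4. A shape-regular sequence of simplicial meshes with maximal cell diameters $h_n\to0$ is given. We denote by $V_n$ the continuous piecewise affine functions in $V$, by $(e_x)_{x\in N_n}$ the nodal basis of $V_n$ and by $I_n$ the nodal interpolation operator.

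The discrete problem is (2.1) with $j$ replaced by
$$j_n(v):=\sum_{x\in N_n}m_x|v(x)|\quad(v\in V_n),\qquad j_n(v):=\infty\quad(v\notin V_n),\tag{2.2}$$
where $m_x:=\int_Xe_x\,\mathrm d\mu$. The solution maps $S,S_n:V^\star\to V$ are $1$-Lipschitz, as they are for every proper, convex and lower semicontinuous functional. For these maps, "differentiable" means Gâteaux differentiable, with norm convergence of the difference quotients.

The following facts are standard, cf. [De los Reyes, Meyer 2016] for the derivative.

**Proposition 2.1.** *We have $S_n(f)\to S(f)$ for all $f\in V^\star$. Suppose that $S_n$ is differentiable at $f$, and let*
$$Z_n:=\{x\in N_n\mid m_x>0,\ S_n(f)(x)=0\}.$$
*Then $S_n'(f)g$ is the orthogonal projection of $A^{-1}g$ onto $\{v\in V_n\mid v=0\text{ on }Z_n\}$.*

*Proof.* Let $y=S(f)$ and $y_n=S_n(f)$. On $V_n$ we have $j_n(v)=\int_XI_n|v|\,\mathrm d\mu\ge j(v)$. Interpolating smooth approximations of $y$, we find $v_n\in V_n$ with $v_n\to y$ and $j_n(v_n)\to j(y)$. Since $y_n$ is bounded, adding the two variational inequalities gives
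$$\|y_n-y\|^2\le\langle Ay_n-f,v_n-y\rangle+j_n(v_n)-j(y)\to0.$$

The numbers $q_x:=\langle f-Ay_n,e_x\rangle$ depend continuously on $f$ and satisfy $q_x\in m_x\,\partial|\cdot|(y_n(x))$. If $x\notin Z_n$, then $q_x$ is constant near $f$, so that $\langle g-AS_n'(f)g,e_x\rangle=0$. If $x\in Z_n$, one of the inequalities $q_x>-m_x$, $q_x<m_x$ holds near $f$. Hence $S_n(\cdot)(x)$ has a local extremum at $f$, and its derivative vanishes. ∎

**Definition 2.2.** If $S$ is differentiable at $f$ and $\delta=S'(f)g$, we call
$$\kappa(f;g):=\langle g,\delta\rangle-\|\delta\|^2$$
the *curvature* at $f$ in the direction $g$.

Monotonicity of $\partial j$ gives $\kappa\ge0$. If $M$ is polyhedric at $f-AS(f)$ with respect to $S(f)$, then $\delta$ is the projection of $A^{-1}g$ onto a closed convex cone [Christof, Wachsmuth 2017, Theorem 2.3], and therefore $\kappa(f;\cdot)=0$.

The discrete derivative $\delta_n=S_n'(f)g$ always satisfies $\|\delta_n\|^2=\langle g,\delta_n\rangle$. Consequently,
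$$\|\delta_n-\delta\|^2=\kappa(f;g)+\langle g-2A\delta,\delta_n-\delta\rangle.\tag{2.3}$$

To have examples with $\kappa>0$, we verify formula (1.1) of Christof and Meyer in our setting. Let $\mathcal Y$ be the open set of all $y\in C^1(\overline\Omega)$ whose zero set $\Gamma$ is a non-empty subset of $\Omega$ on which $\nabla y\neq0$. Put
$$\Phi(y):=Ay+\operatorname{sign}y,\qquad\langle B_yv,w\rangle:=2\int_\Gamma\frac{v\,w}{|\nabla y|}\,\mathrm d\mathcal S^{d-1}.$$

**Proposition 2.3.** *Let $s>1/2$, $V=H^s(\Omega)$ and $X=\Omega$. Then $\Phi:\mathcal Y\to V^\star$ is locally Lipschitz with directional derivatives $(A+B_y)v$. The map $S$ is differentiable at $f=\Phi(y)$, with $S'(f)=(A+B_y)^{-1}$ and $\kappa(f;A1)>0$.*

*Proof.* Fix $y\in\mathcal Y$ and $\sigma\in(1/2,s)$. Cover $\Gamma$ by finitely many open cubes in $\Omega$ on each of which one partial derivative $\partial_iy$ is bounded away from zero. For $\tilde y$ near $y$ and small $t$, the set $\{|\tilde y|\le t\}$ lies in these cubes. Within each cube, it meets every line of direction $i$ in a set of length at most $Ct$. The one-dimensional embedding $H^\sigma\hookrightarrow L^\infty$ thus gives
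$$\int_{\{|\tilde y|\le t\}}|w|\,\mathrm dx\le Ct\,\|w\|_{H^\sigma(\Omega)}.$$
It follows that $\operatorname{sign}:\mathcal Y\to H^\sigma(\Omega)^\star$ is locally Lipschitz.

On each of the above lines, the zero of $y+tv$ moves with velocity $-v/\partial_iy$ at $t=0$. With a partition of unity, we obtain
$$t^{-1}\big(\operatorname{sign}(y+tv)-\operatorname{sign}y\big)\to B_yv$$
when tested with smooth functions. Since $H^\sigma(\Omega)^\star$ embeds compactly into $V^\star$, the convergence holds in the norm of $V^\star$.

From $S\circ\Phi=\mathrm{id}$ and the Lipschitz continuity of $S$, we now get
$$S\big(f+t(A+B_y)v\big)=y+tv+o(t)\qquad\forall v\in C^1(\overline\Omega).$$
These directions are dense in $V^\star$, so $S'(f)=(A+B_y)^{-1}$ and $\kappa(f;g)=\langle B_y\delta,\delta\rangle$. If $\kappa(f;A1)$ were zero, we would have $B_y\delta=0$ and hence $\delta=1$, contradicting $B_y1\ne0$. ∎

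Even for an affine solution, the discrete derivatives need not converge to $S'(f)$. In the situation of Proposition 2.3, take $\Omega=(-1,1)^d$, $y(x)=x_1$ and $f=\Phi(y)$. The above proof still applies, with $\Omega$ as the only cube. Choose meshes that are symmetric about $\Gamma=\{x_1=0\}$ and for which $\Gamma$ is a union of faces. By symmetry, $q_x=0$ at all nodes on $\Gamma$, so the discrete solution vanishes on $\Gamma$ for all data near $f$. All directional derivatives of $S_n$ at $f$, and all their weak limits, therefore vanish on $\Gamma$. The function $S'(f)A1$ does not.

We exclude such coincidences by randomizing the datum. Let $\mathbb P$ be a product of absolutely continuous probability measures on open intervals $J_k\subset\mathbb R$, $k\in\mathbb N$.

**Definition 2.4.** A Borel map $F:\prod_kJ_k\to V^\star$ is a *non-degenerate random datum* if the following holds for almost all $\xi$.

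1. For every $m$, the map $(t_1,\dots,t_m)\mapsto F(t_1,\dots,t_m,\xi_{m+1},\dots)$ is locally Lipschitz.
2. The partial derivatives $\partial_kF(\xi)$ span a dense subspace of $V^\star$.

A first example is an almost surely convergent series $F=f_0+\sum_k\xi_kg_k$, where the $g_k$ have dense span. This covers all Gaussian measures with full support in $V^\star$, and arbitrarily small smooth perturbations of any $f_0$. A second example, in the situation of Proposition 2.3, is
$$F=\Phi\Big(y_0+\sum_k\xi_kv_k\Big),\qquad J_k=(-1,1),\tag{2.4}$$
where $y_0\in\mathcal Y$, the $v_k$ have dense span in $V$, and $\sum_k\|v_k\|_{C^1}$ is small. Here $\kappa(F;A1)>0$ for all $\xi$.

**Lemma 2.5.** *Let $S,S_n:V^\star\to V$ be any $1$-Lipschitz maps with $S_n(f)\rightharpoonup S(f)$ for all $f$, and let $F$ be non-degenerate. Then all these maps are almost surely differentiable at $F$, and*
$$S_n'(F)g\rightharpoonup S'(F)g\quad\text{in }L^2(\mathbb P;V)\qquad\forall g\in V^\star.$$

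*Proof.* Rademacher's theorem holds for Hilbert space valued maps. By Fubini's theorem, for almost all $\xi$ and all $m$, both $F$ and $S\circ F$ are thus Fréchet differentiable at $\xi$ in the first $m$ variables. For $g=\sum_{k\le m}b_k\partial_kF(\xi)$ we have $F(\xi)+tg=F(\xi+tb)+o(t)$, and hence
$$t^{-1}\big(S(F(\xi)+tg)-S(F(\xi))\big)\to\sum_{k\le m}b_k\,\partial_k(S\circ F)(\xi).$$
The difference quotients are $1$-Lipschitz in $g$ and converge to a linear map on a dense subspace. So $S$ is differentiable at $F(\xi)$, with $\partial_k(S\circ F)=S'(F)\partial_kF$. The same applies to $S_n$.

Put $E_n:=S_n'(F)-S'(F)$, an operator of norm at most $2$. Fix $\tilde g\in V^\star$ and $k$. As functions of $\xi_k$, the quantities $\langle\tilde g,S_n(F)-S(F)\rangle$ are locally uniformly Lipschitz and tend to zero pointwise. Their derivatives thus tend to zero weakly-$\star$ in $L^\infty$ on compact subintervals of $J_k$. By Fubini's theorem and dominated convergence,
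$$\mathbb E\big[\rho\,\langle\tilde g,E_n\partial_kF\rangle\big]\to0\tag{2.5}$$
whenever the random variables $\rho$ and $\rho\|\partial_kF\|_\star$ are bounded.

Let $g\in V^\star$ and $\varepsilon>0$. Enumerate the finitely supported rational sequences, and let $b(\xi)$ be the first one with $\|g-\sum_kb_k\partial_kF(\xi)\|_\star<\varepsilon$. By resetting $b$ to zero on an event of small probability, we achieve that $b$ takes finitely many values, that all $b_k\|\partial_kF\|_\star$ are bounded, and that $\mathbb E\|g-\sum_kb_k\partial_kF\|_\star<2\varepsilon$. Since $\varepsilon$ is arbitrary, (2.5) yields $\mathbb E[\rho\langle\tilde g,E_ng\rangle]\to0$ for all bounded $\rho$. This proves the claim. ∎

Lemma 2.5 is a statement about averages and holds in every dimension. It allows $S_n'(F)$ to oscillate around $S'(F)$ without approaching it for any $\xi$. We now determine when this happens.

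## 3 Convergence of the derivatives

In this section, we admit two kinds of functionals in (2.1).

- **Type I:** $j(v)=\int_X\psi(x,v(x))\,\mathrm d\mu$, where $\psi:X\times\mathbb R\to[0,\infty]$ is a convex normal integrand and $j$ is proper.
- **Type II:** $j_n(v)=\sum_{x\in N_n}\psi_{n,x}(v(x))$ on $V_n$ and $j_n=\infty$ elsewhere, where the $\psi_{n,x}:\mathbb R\to[0,\infty]$ are proper, convex and lower semicontinuous.

We first collect some properties of $V$. For $\phi\in C^\infty(\overline\Omega)$ and $u,v\in H^s(\Omega)$, the product rule for gradients or differences gives
$$\big|\,|D(\phi v)|-|v|\,|D\phi|\,\big|\le\|\phi\|_{L^\infty}|Dv|,\tag{3.1}$$
$$|a(\phi u,v)-a(u,\phi v)|\le\int_\Omega|D\phi|\,\big(|u|\,|Dv|+|v|\,|Du|\big)\,\mathrm dx,\tag{3.2}$$
where $|D\phi|$ is bounded. In particular, $\phi$ acts on $V$ by multiplication and on $V^\star$ by duality. The space $V$ is a lattice, and
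$$a(v,v^+)\ge\|v^+\|^2,\qquad\|\max(v_1,\dots,v_m)\|^2\le\sum_i\|v_i\|^2.\tag{3.3}$$

We also need the superapproximation property, cf. [Nitsche, Schatz 1974],
$$\|\phi v-I_n(\phi v)\|\le C_\phi\,\tau_n\|v\|\qquad\forall v\in V_n,\tag{3.4}$$
with $\tau_n:=h_n$ if $s=1$ and $\tau_n:=h_n^{1-s}$ if $s<1$. To see it, let $r=\phi v-I_n(\phi v)$. On a cell $T$, interpolation and inverse estimates give
$$\|r\|_{L^2(T)}+h_T\|\nabla r\|_{L^2(T)}\le C_\phi h_T^2\|v\|_{H^1(T)}\le C_\phi h_T\|v\|_{L^2(T)}.$$
The first bound settles $s=1$. For $s<1$, combine the second with $\|r\|\le C\|r\|_{L^2}^{1-s}\|r\|_{H^1}^s$.

Let $\mathcal K$ be the set of linear maps $G:V^\star\to V$ with
$$\langle\tilde g,Gg\rangle=\langle g,G\tilde g\rangle,\qquad\|Gg\|^2\le\langle g,Gg\rangle\qquad\forall g,\tilde g\in V^\star.$$
These maps have norm at most one, and $\mathcal K$ is convex and compact in the weak operator topology. Since $V\hookrightarrow L^2(\Omega)$ is compact and dense, this topology is induced on $\mathcal K$ by the norm of $\mathcal L(L^2(\Omega))$.

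Given $G$ and $g$, we always write
$$\delta:=Gg,\qquad\eta:=g-A\delta,$$
and likewise $\tilde\delta,\tilde\eta$ for $\tilde g$. Note that $\langle\eta,\delta\rangle\ge0$.

**Definition 3.1.** An operator $G\in\mathcal K$ is *local* if
$$\Lambda_{\phi,g,\tilde g}(G):=\langle\eta,\phi\tilde\delta\rangle-\langle\tilde\eta,\phi\delta\rangle$$
vanishes for all $\phi\in C^\infty(\overline\Omega)$ and all $g,\tilde g\in V^\star$.

The model case is the inverse of $A$ plus a nonnegative potential. We have
$$\Lambda_{\phi,g,\tilde g}(G)=\langle g,\phi\tilde\delta\rangle-\langle\tilde g,\phi\delta\rangle+a(\phi\delta,\tilde\delta)-a(\delta,\phi\tilde\delta).$$
By (3.2) and the compactness of $V\hookrightarrow L^2(\Omega)$, each $\Lambda_{\phi,g,\tilde g}$ is therefore continuous on $\mathcal K$.

**Lemma 3.2.** *Let $G$ be the derivative, at some $f$, of the solution map of a functional of type I or II. Then $G\in\mathcal K$. For type I, $G$ is local. For type II,*
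$$|\Lambda_{\phi,g,\tilde g}(G)|\le C_\phi\,\tau_n\|g\|_\star\|\tilde g\|_\star.$$

*Proof.* Write $j$ and $S$ for the functional and its solution map. Let $P$ be the identity for type I and $I_n$ for type II. Assume first that $0\le\phi\le1$, and let $j^\phi$ be obtained by inserting the weight $\phi$ into the integral or sum defining $j$. For $y,\tilde y\in\operatorname{dom}j$ and $q\in\partial j(y)$, pointwise convexity gives
$$\langle q,P(\phi(\tilde y-y))\rangle\le j\big(y+P(\phi(\tilde y-y))\big)-j(y)\le j^\phi(\tilde y)-j^\phi(y).$$

Take $g_0,\dots,g_N\in V^\star$ with $g_N=g_0$. Put $y_k:=S(f+tg_k)$, $q_k:=f+tg_k-Ay_k\in\partial j(y_k)$ and $q:=f-AS(f)$. Summing the last inequality along the cycle, and subtracting a telescoping sum, we get
$$\sum_{k<N}\big\langle q_k-q,\,P(\phi(y_{k+1}-y_k))\big\rangle\le0.$$
Dividing by $t^2$ and letting $t\to0$ yields
$$\sum_{k<N}\beta(g_k,g_{k+1}-g_k)\le0,\qquad\text{where }\beta(g,\tilde g):=\langle\eta,P(\phi\tilde\delta)\rangle.$$

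The cycle $0,g,0$ gives $\beta(g,g)\ge0$. Polygons inscribed in the curve $\theta\mapsto g\cos\theta+\tilde g\sin\theta$ give, in the limit, $\pi(\beta(g,\tilde g)-\beta(\tilde g,g))\le0$. Exchanging $g$ and $\tilde g$ shows that $\beta$ is symmetric.

For $\phi=1$, these two facts say that $G\in\mathcal K$. By linearity, $\beta$ is symmetric for every $\phi\in C^\infty(\overline\Omega)$. This is the claim for type I. For type II, the claim follows with (3.4). ∎

We write $g\ge0$ if $\langle g,v\rangle\ge0$ for all nonnegative $v\in V$. The next lemma shows that local operators obey a maximum principle. Its last step is a truncation argument familiar from relaxed Dirichlet problems, cf. [Dal Maso, Garroni 1994].

**Lemma 3.3.** *Let $G$ be local. Then*
$$G\big(\phi\eta+A(\phi\delta)\big)=\phi\delta\qquad\forall\phi\in C^\infty(\overline\Omega).\tag{3.5}$$
*Moreover, $g\ge0$ implies $\delta\ge0$ and $\eta\ge0$.*

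*Proof.* For every $\tilde g$, symmetry and locality give
$$\big\langle\tilde g,G(\phi\eta+A(\phi\delta))\big\rangle=\langle\eta,\phi\tilde\delta\rangle+a(\phi\delta,\tilde\delta)=\langle\tilde\eta+A\tilde\delta,\phi\delta\rangle=\langle\tilde g,\phi\delta\rangle.$$
This is (3.5). Since $G\in\mathcal K$, it implies $\langle\phi\eta,\phi\delta\rangle\ge0$. Applying this to $\sqrt{\phi+\varepsilon}$ and letting $\varepsilon\to0$, we find $\langle\eta,\phi\delta\rangle\ge0$ for all smooth $\phi\ge0$. We claim that
$$\langle\eta,u\rangle\ge0\qquad\text{for all }u\in V\text{ with }u\delta\ge0\text{ and }|u|\le|\delta|.\tag{3.6}$$

We may assume $\delta\ne0$. Extend $|u|$ and $|\delta|$ to functions $U,W\in H^s(\mathbb R^d)$ with $0\le U\le W$. Let $\omega$ be the probability density proportional to $\exp(-\sqrt{1+|x|^2})$, so that $|\nabla\omega|\le\omega$. Denote by $U_\varepsilon,W_\varepsilon$ the convolutions of $U,W$ with $\varepsilon^{-d}\omega(\cdot/\varepsilon)$.

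The function $\phi_\varepsilon:=U_\varepsilon/W_\varepsilon$ is smooth, takes values in $[0,1]$ and satisfies $|\nabla\phi_\varepsilon|\le2/\varepsilon$. Hence $|D\phi_\varepsilon|\le C\varepsilon^{-s}$. Estimate (3.1) with $v=W_\varepsilon$ gives $W_\varepsilon|D\phi_\varepsilon|\le|DU_\varepsilon|+|DW_\varepsilon|$. With $v=\delta$, it then gives
$$|D(\phi_\varepsilon\delta)|\le|D\delta|+|DU_\varepsilon|+|DW_\varepsilon|+C\varepsilon^{-s}|W-W_\varepsilon|.$$
Because $\|W-W_\varepsilon\|_{L^2}\le C\varepsilon^s\|W\|_{H^s}$, the functions $\phi_\varepsilon\delta$ are bounded in $V$. In addition,
$$|\phi_\varepsilon\delta-u|=|\phi_\varepsilon W-U|\le|W-W_\varepsilon|+|U_\varepsilon-U|\to0\quad\text{in }L^2(\Omega).$$
Thus $\phi_\varepsilon\delta\rightharpoonup u$ in $V$, and (3.6) follows.

Now let $g\ge0$. For $u=\min(\delta,0)$, (3.3) and (3.6) give $\|u\|^2\le a(\delta,u)=\langle g-\eta,u\rangle\le0$. Hence $\delta\ge0$.

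Given $v\in V$ with $v\ge0$ and $k\in\mathbb N$, put $z:=(v-k\delta)^+$. Since $v-z=k\min(v/k,\delta)$, (3.6) and (3.3) yield
$$\langle\eta,v\rangle\ge\langle\eta,z\rangle\ge-a(\delta,z)=\frac{a(v-k\delta,z)-a(v,z)}k\ge\frac{\|z\|^2-\|v\|\|z\|}k\ge-\frac{\|v\|^2}{4k}.$$
Letting $k\to\infty$ proves $\eta\ge0$. ∎

### 3.1 Spaces in which points have zero capacity

Throughout this subsection, $2s\le d$. Then points have zero capacity in $H^s(\mathbb R^d)$, see [Adams, Hedberg 1996, Section 5.1]. Consequently, for every $x_0\in\overline\Omega$, the functions vanishing near $x_0$ are dense in $V$.

Fix a nonnegative $\chi\in C_c^\infty(\mathbb R^d)$ with $\sum_{i\in\mathbb Z^d}\chi(\cdot-i)^2=1$, and put $\phi_{k,i}(x):=\chi(kx-i)$. For each $k$, only finitely many of these functions are nonzero on $\overline\Omega$.

**Lemma 3.4.** *If $\lambda\in V^\star$ and $\lambda\ge0$, then*
$$\sigma_k:=\sum_i\|\phi_{k,i}\lambda\|_\star^2\to0\qquad\text{as }k\to\infty.$$

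*Proof.* Let $u:=A^{-1}\lambda$ and $u_{k,i}:=A^{-1}(\phi_{k,i}\lambda)$. The operator $A^{-1}$ is local, so $0\le u_{k,i}\le u$ by Lemma 3.3. If $v\in V$ vanishes on the support of $\phi_{k,i}$, then
$$\|u_{k,i}\|^2=\langle\phi_{k,i}\lambda,u_{k,i}\rangle\le\langle\phi_{k,i}\lambda,u-v\rangle\le\|u_{k,i}\|\,\|u-v\|.$$
The density property above and the compactness of $\overline\Omega$ imply $\varepsilon_k:=\max_i\|u_{k,i}\|\to0$.

Set $w_k:=\max_iu_{k,i}$. By (3.3) and the uniform boundedness of $\sum_i\phi_{k,i}$,
$$\|w_k\|^2\le\sigma_k=\sum_i\langle\lambda,\phi_{k,i}u_{k,i}\rangle\le C\langle\lambda,w_k\rangle.\tag{3.7}$$
Thus $\|w_k\|$ and $\sigma_k$ are bounded. Choose $p>2$ with $V\hookrightarrow L^p(\Omega)$. Then
$$\|w_k\|_{L^p}^p\le\sum_i\|u_{k,i}\|_{L^p}^p\le C\varepsilon_k^{p-2}\sigma_k\to0.$$
Hence $w_k\rightharpoonup0$ in $V$, and (3.7) gives $\sigma_k\to0$. ∎

We can now show that a nontrivial average of local operators is never local.

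**Theorem 3.5.** *Let $2s\le d$, and let $\nu$ be a Borel probability measure on $\mathcal K$ that is concentrated on the local operators. If its barycenter $\bar G=\int G\,\mathrm d\nu(G)$ is local, then $\nu$ is the Dirac measure at $\bar G$.*

*Proof.* For $G\in\mathcal K$ and $v\in V$, define
$$R_G(v):=\|v\|^2-\langle Av,GAv\rangle\ge0.$$
This is a continuous affine function of $G$. For $b\in V^\star$, $u:=Gb$ and $\zeta:=b-Au$, expansion gives
$$\langle Av-b,G(Av-b)\rangle=\|v-u\|^2+\langle\zeta,u\rangle-R_G(v).$$
The left-hand side lies between $0$ and
$$\|Av-b\|_\star^2=\|v-u\|^2-2\langle\zeta,v-u\rangle+\|\zeta\|_\star^2.$$
Therefore,
$$2\langle\zeta,v\rangle-\langle\zeta,u\rangle-\|\zeta\|_\star^2\ \le\ R_G(v)\ \le\ \|v-u\|^2+\langle\zeta,u\rangle.\tag{3.8}$$
If $G$ is local, (3.5) allows us to take $(u,\zeta)=(\phi\delta,\phi\eta)$ here.

Fix $g\ge0$, put $\bar\delta:=\bar Gg$ and $\bar\eta:=g-A\bar\delta$, and let
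$$r_k(G):=\sum_iR_G(\phi_{k,i}\bar\delta)\ge0.$$
Since $\bar G$ is local and $\sum_i\phi_{k,i}^2=1$, the upper bound in (3.8) gives
$$\int r_k\,\mathrm d\nu=r_k(\bar G)\le\langle\bar\eta,\bar\delta\rangle.$$
For every local $G$, the lower bound gives
$$r_k(G)\ge2\langle\eta,\bar\delta\rangle-\langle\eta,\delta\rangle-\sum_i\|\phi_{k,i}\eta\|_\star^2.$$
By Lemma 3.3 we have $\eta\ge0$, so the last sum tends to zero by Lemma 3.4. Fatou's lemma and $\int\eta\,\mathrm d\nu=\bar\eta$ now yield
$$2\langle\bar\eta,\bar\delta\rangle-\int\langle\eta,\delta\rangle\,\mathrm d\nu\le\langle\bar\eta,\bar\delta\rangle.$$
Inserting $\langle\eta,\delta\rangle=\langle g,\delta\rangle-\|\delta\|^2$ and $\int\delta\,\mathrm d\nu=\bar\delta$, we arrive at
$$\int\|\delta-\bar\delta\|^2\,\mathrm d\nu=\int\|\delta\|^2\,\mathrm d\nu-\|\bar\delta\|^2\le0.$$
Thus $Gg=\bar Gg$ for $\nu$-almost all $G$. A countable family of nonnegative $g\in L^2(\Omega)$ has dense span in $V^\star$, and the claim follows. ∎

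Our main result is a consequence of this rigidity.

**Theorem 3.6.** *Let $2s\le d$. Let $j$ be of type I, and let each $j_n$ be of type I or of type II on the $n$-th mesh. Suppose that the solution maps satisfy $S_n(f)\rightharpoonup S(f)$ for all $f\in V^\star$. Then, for every non-degenerate random datum $F$,*
$$\mathbb E\,\|S_n'(F)-S'(F)\|_{\mathcal L(L^2(\Omega))}\to0.$$

*Proof.* By Lemmas 2.5 and 3.2, the pairs $(S_n'(F),S'(F))$ are random variables in the compact metric space $\mathcal K\times\mathcal K$. Every subsequence of their laws has a further subsequence that converges weakly to a probability measure $\Pi$. The function $(G_1,G_2)\mapsto\|G_1-G_2\|_{\mathcal L(L^2(\Omega))}$ is continuous, so it suffices to show that every such $\Pi$ is concentrated on the diagonal.

Lemma 3.2 and the continuity of $\Lambda_{\phi,g,\tilde g}$ give
$$\int\big(|\Lambda_{\phi,g,\tilde g}(G_1)|+|\Lambda_{\phi,g,\tilde g}(G_2)|\big)\,\mathrm d\Pi=0$$
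for all $\phi,g,\tilde g$. Hence $G_1$ and $G_2$ are local at every point of the support of $\Pi$.

For $\rho\in C(\mathcal K)$, we test the weak convergence in Lemma 2.5 with $\rho(S'(F))\,\tilde g$ and obtain
$$\int\rho(G_2)\,\langle\tilde g,(G_1-G_2)g\rangle\,\mathrm d\Pi=0.$$
Letting $g$ and $\tilde g$ run through a countable dense set, we see that the conditional law of $G_1$ given $G_2$ almost surely has barycenter $G_2$. By Theorem 3.5, this law is the Dirac measure at $G_2$. ∎

The theorem applies, for instance, if $|r|$ is replaced by $\sqrt{r^2+\varepsilon_n^2}$ in (2.2), for any sequence $\varepsilon_n\to0$. No relation between $\varepsilon_n$ and $h_n$ is needed. For the scheme (2.2) itself, we can say more.

**Corollary 3.7.** *Let $2s\le d$, let $j$ and $j_n$ be as in Section 2, and let $F$ be non-degenerate. Then (1.2) holds, and the following is true.*

1. *For every $g\in V^\star$,*
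$$\|S_n'(F)g-S'(F)g\|^2\to\kappa(F;g)\quad\text{in probability}.$$

2. *Let $V=H^1(\Omega)$. Put $\ell_n:=\log(1/h_n)$ if $d=2$ and $\ell_n:=h_n^{2-d}$ if $d\ge3$. There is a constant $c_0>0$, depending only on $\Omega$, $c$ and the shape regularity, such that the number of discrete zeros satisfies*
$$\mathbb P\big(\#Z_n\ge c_0\,\kappa(F;A1)\,\ell_n\big)\to1.$$

*Proof.* Proposition 2.1 and Theorem 3.6 give (1.2). Every subsequence therefore has a further subsequence along which, almost surely, $\delta_n:=S_n'(F)g\rightharpoonup\delta:=S'(F)g$ in $V$ for all $g$. It suffices to argue along such subsequences. The first claim then follows from (2.3).

For the second, let $g=A1$. As $\delta_n$ is an orthogonal projection of $1$,
$$\|1-\delta_n\|^2=a(1-\delta_n,1)\to a(1-\delta,1)=\|1-\delta\|^2+\kappa(F;A1).\tag{3.9}$$
For $h=h_n<1/2$, define
$$\theta(r):=\Big(1-\frac rh\Big)^+\quad(d\ge3),\qquad\theta(r):=\frac{\log^+(1/(r+h))}{\log(1/h)}\quad(d=2).$$
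Let $w:=\max_{x\in Z_n}\theta(|\cdot-x|)$, with $w:=0$ if $Z_n$ is empty. Then $1-I_nw$ vanishes on $Z_n$, so $\|1-\delta_n\|\le\|I_nw\|$ by Proposition 2.1. On each cell $T$, shape regularity gives
$$|I_nw|^2+|\nabla I_nw|^2\le C\sum_{x\in Z_n}\|\theta(|\cdot-x|)\|_{W^{1,\infty}(T)}^2.$$
For every $z\in T$, the summand is at most $Ch^{-2}\mathbf 1_{\{|z-x|\le2h\}}$ if $d\ge3$, and at most $C\ell_n^{-2}(|z-x|+h)^{-2}$ if $d=2$. Integration over $z\in\Omega$ yields $\|1-\delta_n\|^2\le C\,\#Z_n/\ell_n$. Together with (3.9), this proves the claim. ∎

### 3.2 Spaces of continuous functions

We turn to the case $2s>d$, that is, $d=1$ and $s>1/2$. Now $V$ embeds compactly into $C(\overline\Omega)$, and the discrete derivatives converge only where there is no curvature.

**Theorem 3.8.** *Let $2s>d$, let $j$ and $j_n$ be as in Section 2, and let $g\in V^\star$.*

1. *If $S$ and all $S_n$ are differentiable at $f$ and $\kappa(f;g)>0$, then no subsequence of $S_n'(f)g$ converges weakly to $S'(f)g$.*
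2. *If $F$ is non-degenerate, then $\|S_n'(F)g-S'(F)g\|\to0$ in probability on the event $\{\kappa(F;g)=0\}$.*

*Proof.* Suppose that $\delta_n:=S_n'(f)g\rightharpoonup\delta:=S'(f)g$ along a subsequence, and fix $\varepsilon>0$. The convergence is uniform and $\delta_n=0$ on $Z_n$. Hence $Z_n\subset\{|\delta|\le\varepsilon\}$ for large $n$.

Let $w_\varepsilon:=\operatorname{sign}(\delta)(|\delta|-2\varepsilon)^+\in V$. Choose $v_n\in V_n$ with $v_n\to w_\varepsilon$, and a smooth $\phi$ with $\phi=0$ on $\{|\delta|\le\varepsilon\}$ and $\phi=1$ on $\{|\delta|\ge2\varepsilon\}$. The functions $I_n(\phi v_n)$ vanish on $Z_n$ for large $n$, so Proposition 2.1 gives
$$\langle g-A\delta_n,I_n(\phi v_n)\rangle=0.$$
By (3.4), $I_n(\phi v_n)\to\phi w_\varepsilon=w_\varepsilon$ in $V$, whence $\langle g-A\delta,w_\varepsilon\rangle=0$. Since $\|w_\varepsilon\|\le\|\delta\|$, we have $w_\varepsilon\rightharpoonup\delta$ as $\varepsilon\to0$. Thus $\kappa(f;g)=0$, which proves the first claim.

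For the second, integrate (2.3) over the event $\{\kappa(F;g)=0\}$ and apply Lemma 2.5. ∎

**Corollary 3.9.** *Let $V=H^s(\Omega)$ and $X=\Omega$, and let $j$ and $j_n$ be as in Section 2. Then (1.2) holds for all non-degenerate random data if and only if $2s\le d$.*

*Proof.* Sufficiency is part of Corollary 3.7. If $2s>d$, apply Lemma 2.5 and the first part of Theorem 3.8 to the datum (2.4) with $g=A1$. ∎

## 4 Conclusion

Two comments on the scope of these results are in order.

First, for $d\ge2$, Corollary 3.7 covers both model problems of [Christof, Wachsmuth 2017]: the $L^1(\Omega)$-norm on $H_0^1(\Omega)$ and the friction term $\|\cdot\|_{L^1(\partial\Omega)}$ on $H^1(\Omega)$. Although $M$ is not polyhedric, one may discretize first and differentiate the resulting polyhedral problem. For instance, if $J$ is continuously differentiable on $L^2(\Omega)$, the discrete gradients $S_n'(F)\nabla J(S_n(F))$ converge in $L^2(\Omega)$, in probability, to the true gradient. The curvature appears instead in the energy norm, where the error tends to $\sqrt\kappa$ on every admissible mesh sequence.

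Second, our argument is qualitative and uses the symmetry of $A$. It yields no rate, gives almost sure convergence only along subsequences, and bounds the number of discrete zeros only from below. It also makes no assertion about a prescribed datum, such as an optimal control. The symmetric example in Section 2 shows that such an assertion would require further hypotheses.
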